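# The Price of Training Two Stages Separately in Domain Adaptation With Privileged Information

Claude

*Autonomous unpublished manuscript*

## Abstract

In domain adaptation by learning using privileged information (DALUPI), one model predicts auxiliary variables from target inputs and a second model, trained on source data, predicts the label from these variables. The known risk bound for training the two separately grows linearly with the number of auxiliary variables. We ask how much of this cost is unavoidable. We study noiseless, well-specified binary classification with $b$ binary attributes, where the second stage is the true labeling function and the first stage may be any learning rule. We construct problems that joint training solves to any fixed accuracy with a number of target annotations independent of $b$, while every separately trained first stage needs $\Omega(\sqrt{b/\log b})$ annotations to reach risk below $1/12$. Conversely, whenever joint training reaches risk $\epsilon/320$ with $N\ge2$ annotations, separate training can reach risk $\epsilon$ with $O(N^2\sqrt{b/\epsilon})$. For fixed $\epsilon<1/12$ and fixed, sufficiently large $N$, the worst-case cost of separate training is therefore $b^{1/2+o(1)}$. Empirical risk minimization can need order $b$. We do not determine the optimal dependence on $N$ and $\epsilon$.

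## 1 Introduction

A hospital that wants to deploy a diagnostic model may be able to annotate its images with simple attributes, but not with diagnoses. A second hospital may have records that link the same attributes to diagnoses. The attributes are *privileged information* (Vapnik & Vashist, 2009), since they are available in training only. Breitholtz et al. (2023) showed that such information can identify the target risk even when the input domains do not overlap, and named the setting DALUPI.

Their two-stage algorithm fits a map $\hat f$ from inputs to privileged information on target data, fits a map $\hat g$ from privileged information to labels on source data, and predicts with $\hat g\circ\hat f$. Neither site needs the other's data, and $\hat f$ can be trained before the labeling task is known. However, their risk bound (their Proposition 2) charges for the error in every coordinate of the privileged information. In its full form, it has a term proportional to the number of coordinates.

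The label may be much easier to predict than the attributes, and a first stage trained jointly with the second can ignore errors that do not affect it. Could a better first stage do the same without seeing the second? More precisely, if each labeling task can be learned from few target annotations, how many does it take to learn one attribute predictor that works for whichever task turns up?

We study this question for noiseless, well-specified problems with a binary label, $b$ binary attributes and an exact second stage (Section 2). Our contributions are as follows.

- We construct classes on which separate training needs a factor $\Omega(\sqrt{b/\log b})$ more annotations than joint training, at any fixed risk below $1/12$ (Section 2.1). This holds for every first stage, whatever its loss, model class or running time.
- We prove that the exponent $1/2$ is optimal when the accuracy and the sample size of joint training are fixed (Section 2.2). This improves quadratically on the linear dependence on $b$ that empirical risk minimization can incur.
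- The upper bound rests on an entropy analogue of Natarajan's lemma. A random vector is a corner of a combinatorial box on a third of its coordinates, whose opposite corner reveals at most twice the vector's total correlation (Lemma 4).

## 2 Separate and Joint Training With Privileged Information

Inputs $X$ lie in a countable set $\mathcal X$, privileged information $W$ in $\mathcal W=\{0,1\}^b$, and labels $Y$ in $\{0,1\}$. The learner knows nonempty classes $\mathcal F\subseteq\mathcal W^{\mathcal X}$ and $\mathcal G\subseteq\{0,1\}^{\mathcal W}$. It observes pairs $(w,y)$ from a source domain $\mathcal S$ and $n$ independent pairs $(x,w)$, called *annotations*, from a target domain $\mathcal T$. The target risk of a classifier $h$ is $R_{\mathcal T}(h)=\Pr_{\mathcal T}(h(X)\ne Y)$.

**Assumption 1 (Realizability).** *For some $f\in\mathcal F$ and $g\in\mathcal G$, we have $W=f(X)$ in $\mathcal T$, and $Y=g(W)$ in both domains.*

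**Assumption 2 (Exact second stage).** *In $\mathcal S$, $W$ is uniform on $\mathcal W$. Source data are unlimited, so they reveal $g$ and nothing else.*

Under these assumptions, the label depends on $W$ in the same way in both domains, the domains overlap in $W$, and $W$ is sufficient for $Y$. Every $g$ is 1-Lipschitz, and squared loss equals zero–one loss. We are thus in the setting of the bound of Breitholtz et al. (2023), with the source error removed so that only the cost of annotations remains.

A *separately trained* first stage is any randomized rule that maps the annotations to a function $\hat f:\mathcal X\to\mathcal W$, not necessarily in $\mathcal F$. It is evaluated through $g\circ\hat f$. A *jointly trained* classifier $\hat h$ may depend on both the annotations and $g$. The two minimax risks are

$$
R^{\rm sep}_n=\inf_{\hat f}\ \sup_{f,g,\mathcal T}\ \mathbb E\,R_{\mathcal T}(g\circ\hat f),
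\qquad
R^{\rm joint}_n=\inf_{\hat h}\ \sup_{f,g,\mathcal T}\ \mathbb E\,R_{\mathcal T}(\hat h).
$$

The suprema range over $\mathcal F\times\mathcal G$ and all target input distributions. For non-constant $g$, every $\hat h$ can be written as $g\circ\hat f$ for some $\hat f$. The two settings therefore differ only in whether the first stage sees $g$ during training. In both, $g$ is fixed before the annotations are drawn.

A known example shows that a first stage confined to $\mathcal F$, such as empirical risk minimization (ERM), can need order $b$ annotations (Daniely et al., 2011; Daniely & Shalev-Shwartz, 2014). Let $r=\lfloor b/2\rfloor\ge1$ and $\mathcal X=\{1,\dots,2r\}$. For each $r$-element set $A$, let $f_A(x)$ be the indicator vector of $A$ if $x\in A$, and zero otherwise. Let $g(w)=\mathbf 1[w\ne0]$. Predicting zero until $A$ is revealed has expected risk at most $1/(n+1)$.

Now let $A$ be uniformly random and $\mathcal T$ uniform on its complement. After $n\le r/2$ annotations, each input lies outside $A$ with conditional probability at least $1/3$. Any output $f_{A'}$ then has expected risk at least $1/3$. This failure disappears once $\hat f$ may leave $\mathcal F$, so it does not answer our question. Table 1 compares the three settings.

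*Table 1: Worst-case number of annotations needed for risk $\epsilon$, over classes with $R_N^{\rm joint}\le\epsilon/320$. Here $\epsilon$ and $N$ are fixed as in Corollary 1, and $b\to\infty$.*

| Training | Annotations | Reference |
|---|---|---|
| Joint | $O(1)$ | by definition |
| Separate, best rule | $\Omega(\sqrt{b/\log b})$ and $O(\sqrt b)$ | Propositions 1 and 2 |
| Separate, ERM over $\mathcal F$ | $\Omega(b)$ | known example above |

### 2.1 A Lower Bound for Every First Stage

**Proposition 1.** *Let $d\ge1$, $K\ge2$ and $b\ge\log_2d+4096K^2\log_2(8K)$ be integers. There are finite classes $\mathcal F$ and $\mathcal G$ such that, under Assumptions 1–2, for every $n\ge1$ and with $u=(n+1)/d$,*

$$
R_n^{\rm joint}\le\frac{400\ln(1+u)+2}{u}
\qquad\text{and}\qquad
R_n^{\rm sep}\ge\frac1{12}\min\Big\{1,\frac Ku\Big\}.
$$

*Proof sketch.* Inputs come in $d$ groups of $K$. Each input $i$ has a value $v_i$. The second stage contains a guess $a_i$ of this value, and the label records, up to a flip, whether the guess is right.

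For each pair $i,j$ in a group, the two annotations hold additive shares of a linear test that vanishes exactly when $a_i=v_i$ or $a_j=v_j$. A learner who knows the guesses can turn one share into a vote on the other input. These votes have a constant advantage under every distribution on the group, so boosting applies. Without the guesses, a share reveals only $O(\log K)$ bits about a value that has order $K\log K$ bits. Polynomial multiplication gives tests with $O(K\log K)$-bit shares, and each annotation holds $K-1$ of them. See Appendix B. ∎

The lower bound also covers the estimator $\sum_w\hat{\mathcal T}(w\mid x)g(w)$ suggested by the identification formula of Breitholtz et al. (2023). It holds for the squared risk of this estimator with $1/24$ in place of $1/12$ (Appendix B.3).

### 2.2 An Upper Bound for Every Pair of Classes

One might expect a better construction to raise the gap from $\sqrt b$ to $b$. The next result rules this out when the sample size of joint training stays bounded.

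**Proposition 2.** *Let Assumptions 1–2 hold. For all classes $\mathcal F,\mathcal G$ and all integers $N\ge2$ and $n\ge1$,*

$$
R_n^{\rm sep}\le160\,R_N^{\rm joint}+\min\Big\{\frac{3200\,bN^4}{n^2},\ \frac{22\,bN}{n}\Big\}.
$$

*Proof sketch.* By the minimax theorem, we may fix a prior on $(f,g)$. The difficulty is that $g$ may be correlated with $f$, so we need statements that hold for all $g$ at once.

Suppose that two annotation vectors on $N$ inputs can be mixed coordinate by coordinate without leaving $\mathcal F$. Then no $g$ can distinguish them in many coordinates, or joint training would fail. After conditioning on at most half of the sample, Lemma 4 gives such a partner for the true annotations that carries only $O(bN^2/n)$ nats about them. We use the rest of the sample to learn this *proxy* in place of the annotations, which gains a second factor of $1/n$. See Appendix C. ∎

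The bound involves neither the size nor any dimension of $\mathcal F$ or $\mathcal G$. Together, the two propositions determine the exponent of $b$.

**Corollary 1.** *Let Assumptions 1–2 hold. For each $\epsilon\in(0,1/12)$ there are $N_0$ and $c>0$ with the following property. Fix $N\ge N_0$. Let $n^*(b)$ be the least $n$ such that $R_n^{\rm sep}\le\epsilon$ for all classes with $b$ attributes and $R_N^{\rm joint}\le\epsilon/320$. Then, for all sufficiently large $b$,*

$$
c\,N\sqrt{b/\log b}\ \le\ n^*(b)\ \le\ \big\lceil80N^2\sqrt{b/\epsilon}\,\big\rceil .
$$

*Proof.* The upper bound follows from Proposition 2. For the lower bound, choose $N_0\ge2$ such that $(400\ln(1+u)+2)/u\le\epsilon/320$ for all $u\ge N_0$. Apply Proposition 1 with $d=\lfloor N/N_0\rfloor$ and the largest admissible $K$, which has order $\sqrt{b/\log b}$. Then $R_N^{\rm joint}\le\epsilon/320$, while $R_n^{\rm sep}\le\epsilon$ forces $n+1\ge dK/(12\epsilon)$. ∎

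## 3 Related Work

Learning from separate samples of $(X,W)$ and $(W,Y)$ was also studied by Yamane et al. (2021). The distinction between separate and joint training is familiar from concept bottleneck models. Koh et al. (2020) compared the two empirically, while their linear analysis compares separate training with learning from labels alone. Shalev-Shwartz & Shashua (2016) and Altabaa et al. (2025) showed that modular structure and intermediate supervision can reduce sample complexity. In our comparison, both learners receive the same intermediate supervision. We know of no earlier bounds that determine the worst-case gap between them.

Omniprediction (Gopalan et al., 2022) and panprediction (Balakrishnan et al., 2025) also ask one predictor to serve many downstream tasks. Lower bounds for multiclass omniprediction in the agnostic setting appear in *The Sample Complexity of Multi-Class Omniprediction* (2026). Bergam et al. (2026) showed that, in multi-group learning, accuracy on all groups at once can cost a logarithmic factor more than accuracy on one unknown group. Our gap is polynomial in $b$ and arises for a single unknown task, although one member of $\mathcal F$ is exactly right for every task.

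The closest conceptual predecessor of our lower bound is the class of Brukhim et al. (2022), which has Natarajan dimension one but is not learnable. Our construction is different. Its shares resemble distributed point functions (Gilboa & Ishai, 2014), and its use of a sum of squares over the integers follows Behrend (1946). The joint learner adapts the sampled boosting and stability argument of da Cunha et al. (2024).

Our upper bound also uses established ideas. Boxes are the shattered configurations of Natarajan (1989), here with equal endpoints allowed. Building them one coordinate at a time goes back to Erdős (1964), and conditionally independent copies are a standard tool for entropy inequalities (Zhang & Yeung, 1998). Lemma 4 adds random deletion of coordinates, which keeps the cost from doubling at each step. Austin (2020) gave other structural consequences of small multivariate correlation. Conditioning on samples to reduce correlation is due to Montanari (2008) and Raghavendra & Tan (2012). Hiding the true object in a shuffled pair is as in Steinke & Zakynthinou (2020).

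## 4 Discussion

We have shown that training the stages of DALUPI separately has a statistical cost that no change to the first stage can remove. Under Assumptions 1–2, with the accuracy and the sample size of joint training fixed as in Corollary 1, this cost is $b^{1/2+o(1)}$ annotations in the worst case.

The lower bound requires the second stage to be the labeling function, applied to predicted attributes. If the first stage could pass its whole sample to an arbitrary decoder, there would be no gap. The construction is algebraic and has large constants, so it limits general guarantees and does not predict behavior on image data. The first stage behind Proposition 2 is not claimed to be computationally efficient.

Our bounds differ by a factor of $\sqrt{\log b}$, and they do not match in $N$ or $\epsilon$. In particular, we do not know whether $O(N\sqrt b)$ annotations always suffice at constant accuracy.

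## Appendix A: Leave-One-Out Prediction

Both proofs use the standard link between expected risk and leave-one-out error (Haussler et al., 1994). A *leave-one-out rule* receives a sequence of inputs, possibly with repeats, a position $j$, and the annotations at all other positions. It predicts at position $j$, either separately or jointly in the sense of Section 2.

**Lemma 1.** *(a) Suppose that, for every sequence of $n+1$ inputs and every $(f,g)$, a randomized leave-one-out rule has error probability at most $\alpha$ on average over $j$. Then the corresponding minimax risk with $n$ annotations is at most $\alpha$.*

*(b) Fix $N\ge2$, inputs $x_1,\dots,x_N$ and $g\in\mathcal G$. Let $f\in\mathcal F$ be random with finite support. There are predictors $\hat y_j$, each a function of $(f(x_i))_{i\ne j}$, with*

$$
\frac1N\sum_{j=1}^N\Pr\big(\hat y_j\ne g(f(x_j))\big)\le4R_N^{\rm joint}.
$$

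*Proof.* (a) Insert the test input into the training sequence at a uniformly random position. The resulting sequence is i.i.d. and independent of that position. Apply the rule.

(b) Take the Bayes predictors. Run any joint learner with its $N$ training inputs and its test input drawn at independent uniform positions. Given the test position $j$, it is absent from the training positions with probability $(1-1/N)^N\ge1/4$. On this event, the learner's error probability is at least that of $\hat y_j$. Average over $j$ and take the infimum over learners. ∎

## Appendix B: Proof of Proposition 1

### B.1 The Classes

Let $k=8K$. By Bertrand's postulate, there is a prime $p$ with $2k^7<p<4k^7\le k^8$. Let $\mathcal V$ be the set of polynomials in $z$ of degree less than $k$ with coefficients in $\{0,\dots,k-1\}$, so that $|\mathcal V|=k^k$.

**Lemma 2.** *There are $r\le64k$ and maps $\phi,\psi:\mathcal V^2\to\mathbb F_p^r$ such that $\phi$ is never zero and*

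$$
\langle\phi(a,a'),\psi(v,v')\rangle=0\iff a=v\ \text{ or }\ a'=v'.
$$

*Proof.* Let $Q$ be the sum of the squared coefficients of $(a-v)(a'-v')\in\mathbb Z[z]$. Since $\mathbb Z[z]$ has no zero divisors, $Q=0$ exactly when $a=v$ or $a'=v'$. There are fewer than $2k$ coefficients, each of absolute value at most $k^3$. Hence $0\le Q<p$, and $Q$ vanishes modulo $p$ only if $Q=0$.

Write $\bar a(z)=a(1/z)$. Then $Q$ is the constant term of

$$
(a-v)(\bar a-\bar v)(a'-v')(\bar a'-\bar v')=\sum_{l=1}^{16}\alpha_l\beta_l .
$$

In this expansion, $\alpha_l$ collects the factors involving $(a,a')$, and $\beta_l$ collects the sign and the factors involving $(v,v')$. Both are Laurent polynomials with exponents in $[-2(k-1),2(k-1)]$. In terms of their coefficients, $Q=\sum_{l,t}\alpha_{l,t}\beta_{l,-t}$.

Let $\phi$ list the $\alpha_{l,t}$ and let $\psi$ list the $\beta_{l,-t}$, modulo $p$. Then $r=16(4k-3)$. One of the $\alpha_l$ is the constant $1$, so $\phi\ne0$. ∎

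Let $\mathcal X=\{1,\dots,dK\}$, split into $d$ groups of size $K$. Write $i\sim j$ for distinct inputs in the same group. For $v\in\mathcal V^{\mathcal X}$ and $i<j$, put $\phi_{ij}(v)=\phi_{ji}(v)=\phi(v_i,v_j)$, and define $\psi_{ij}(v)$ in the same way.

A member of $\mathcal F$ is given by values $v\in\mathcal V^{\mathcal X}$ and shares $\theta_{ij}\in\mathbb F_p^r$ satisfying

$$
\theta_{ij}+\theta_{ji}=\psi_{ij}(v)
\quad\text{and}\quad
\langle\phi_{ij}(v),\theta_{ij}\rangle=0
\qquad\text{for all }i\sim j. \tag{1}
$$

Such shares exist for every $v$, because $\psi_{ij}(v)$ is orthogonal to $\phi_{ij}(v)$ by Lemma 2. The annotation of input $i$ is the triple

$$
f(i)=\big(i,\ v_i,\ (\theta_{ij})_{j\sim i}\big).
$$

The number of possible triples is $dK\,k^kp^{r(K-1)}$. Its binary logarithm is at most $\log_2d+512kK\log_2k\le b$. We encode triples injectively in $\{0,1\}^b$ and read every unused string as one fixed triple.

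The class $\mathcal G$ consists of the functions

$$
g_{a,s}(i,\nu,\theta)=s_i\oplus\mathbf 1[\nu=a_i],
\qquad a\in\mathcal V^{\mathcal X},\ s\in\{0,1\}^{\mathcal X}.
$$

### B.2 The Risk of Joint Training

A joint learner can choose $(a,s)$ with $g=g_{a,s}$. It then suffices to predict $y_j$, defined as $+1$ if $v_j=a_j$ and $-1$ otherwise.

**Votes.** Within a group, define

$$
A_{ij}=\mathbf 1\big[\langle\phi_{ij}(a),\theta_{ij}\rangle=0\big]\ \ (i\ne j),
\qquad A_{ii}=\mathbf 1[y_i=1],
$$

and let $h_i(j)=A_{ij}-\mathbf 1[y_i=-1]$. The function $h_i$ takes values in $\{-1,0,1\}$ and can be computed from $a$ and $f(i)$.

For $i\ne j$, the inner products defining $A_{ij}$ and $A_{ji}$ sum to $\langle\phi_{ij}(a),\psi_{ij}(v)\rangle$. Lemma 2 and Equation 1 give three cases.

- If $y_i=y_j=1$, both inner products vanish. Thus $y_jh_i(j)+y_ih_j(i)=2$.
- If $y_i\ne y_j$, their sum vanishes, so $A_{ij}=A_{ji}$. Thus $y_jh_i(j)+y_ih_j(i)=-1$.
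- If $y_i=y_j=-1$, their sum is nonzero, so $A_{ij}+A_{ji}\le1$. Thus $y_jh_i(j)+y_ih_j(i)\ge1$.

The conclusions also hold for $i=j$. Let $i,j$ be independent draws from any distribution on the group, and let $\pi=\Pr(y_i=1)$. Then

$$
\mathbb E\,[y_jh_i(j)]\ge\pi^2-\pi(1-\pi)+\tfrac12(1-\pi)^2
=\tfrac52\big(\pi-\tfrac25\big)^2+\tfrac1{10}\ge\tfrac1{10}. \tag{2}
$$

**Boosting.** Fix a sequence of $n+1$ inputs and a group that occupies $m\ge1$ positions. We now index $y$ and $h$ by these positions. Consider the following *full run*, which starts from $F_0=0$ and lasts $\tau=\lceil400\ln m\rceil$ rounds. In round $t$, draw a position $i_t$ with probability proportional to $\exp(-y_iF_{t-1}(i))$, and set $F_t=F_{t-1}+h_{i_t}/20$.

Let $\Phi_t=\sum_j\exp(-y_jF_t(j))$. Equation 2 and the inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ give

$$
\mathbb E[\Phi_t\mid F_{t-1}]\le\Big(1-\frac1{200}+\frac1{400}\Big)\Phi_{t-1}.
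$$

Hence $\mathbb E\Phi_\tau\le me^{-\tau/400}\le1$. The expected number of positions with $y_jF_\tau(j)\le0$ is therefore at most one.

To predict at position $j$, perform the same $\tau$ rounds, drawing only from the other positions, and output the sign of $F_\tau(j)$. This does not use the annotation at position $j$.

Couple all runs by choosing $i_t$ to minimize $E_{t,i}\exp(y_iF_{t-1}(i))$ over the available positions, with shared independent standard exponential variables $E_{t,i}$. If the full run never draws $j$, it coincides with the run that omits $j$. The full run draws at most $\tau$ positions. The expected number of leave-one-out errors in the group is thus at most $\tau+1\le400\ln m+2$.

Summing over groups and using concavity bounds the total by $d(400\ln(1+u)+2)$. Lemma 1(a) gives the first claim.

### B.3 The Risk of Separate Training

Draw the values $v_i$ independently and uniformly. Given $v$, independently for each pair $i\sim j$ with $i<j$, draw $\theta_{ij}$ uniformly from the hyperplane $\phi_{ij}(v)^\perp$ and set $\theta_{ji}=\psi_{ij}(v)-\theta_{ij}$. Since $\psi_{ij}(v)$ lies in this hyperplane, $\theta_{ji}$ is also uniform on it, and Equation 1 holds. Let $g=g_{v,s}$, where $s$ is uniform and independent of $f$.

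Fix $j$ and reveal $O=(f(i))_{i\ne j}$. The only parts of $O$ whose law involves $v_j$ are the $K-1$ shares $\theta_{ij}$ with $i\sim j$. Given $v$ and the rest of $O$, these are independent, and each takes any particular value with probability at most $p^{1-r}$. Let $q$ be the law of $O$ with these shares replaced by independent uniform vectors. Then $q$ does not depend on $v_j$, and

$$
\Pr(O=o\mid v_j)\le p^{K-1}q(o)\quad\text{for all }o.
$$

Any guess of $v_j$ from $O$ is therefore right with probability at most $p^{K-1}/k^k\le k^{-8}$.

Suppose that a first stage outputs $(\hat\imath,\hat\nu,\hat\theta)$ at $j$, based on $O$. The true label is $s_j\oplus1$. If $\hat\imath\ne j$, the prediction is wrong with probability $1/2$, because $s$ is independent of $f$ and of the output. If $\hat\imath=j$ and $\hat\nu\ne v_j$, it is always wrong. The error probability is thus at least $(1-k^{-8})/2\ge0.49$.

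Let $\mathcal T$ put mass $\lambda=1/\max\{dK,n+1\}$ on each input other than $1$, and the remaining mass on $1$. The test input is absent from the sample with probability at least

$$
(dK-1)\lambda(1-\lambda)^n\ge\frac1{2e}\min\Big\{1,\frac Ku\Big\}.
$$

The inputs are independent of $(f,g)$, so on this event the error probability is at least $0.49$. Since $0.49/(2e)>1/12$, the second claim follows. ∎

For an estimate $\hat{\mathcal T}(w\mid x)$ computed from the annotations, the absolute error of $\sum_w\hat{\mathcal T}(w\mid x)g(w)$ equals the error probability of a first stage that samples from $\hat{\mathcal T}(\cdot\mid x)$. By Jensen's inequality, its expected squared error at an unseen input is at least $0.49^2$. As $0.49^2/(2e)>1/24$, this proves the remark after Proposition 1.

## Appendix C: Proof of Proposition 2

Write $J=R_N^{\rm joint}$. Entropies are in nats. For $\mathbf w,\mathbf z\in\mathcal W^\ell$, let $\operatorname{dist}_g(\mathbf w,\mathbf z)$ be the fraction of coordinates with $g(w_i)\ne g(z_i)$.

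### C.1 Reduction to a Known Prior

Fix inputs $x_1,\dots,x_{n+1}$ and a finitely supported prior on $(f,g)$. In this appendix, an *example* is a pair $(X,W)$, where $X$ is a uniform position in $\{1,\dots,n+1\}$ and $W=f(x_X)$. Positions are independent of each other and of $(f,g)$.

A *Bayesian first stage* knows the inputs and the prior. It observes a fixed number of examples, at most $n$, and the position $X$ of a fresh example. It outputs $\hat W$, and its risk is $\Pr(g(\hat W)\ne g(W))$.

**Lemma 3.** *If every sequence and prior admit a Bayesian first stage with risk at most $\alpha$, then $R_n^{\rm sep}\le e\alpha$.*

*Proof.* Let $\alpha_j$ be the least error probability, under the prior, of a separate leave-one-out prediction at position $j$. A test position is unobserved with probability at least $(1-1/(n+1))^n\ge1/e$. When it is unobserved and equals $j$, the Bayesian first stage errs with probability at least $\alpha_j$. The average of the $\alpha_j$ is thus at most $e\alpha$.

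For a fixed sequence, there are finitely many restrictions of $f$, functions $g$ and deterministic leave-one-out rules. The minimax theorem gives one randomized rule with average error at most $e\alpha$ for all $(f,g)$. Apply Lemma 1(a). ∎

### C.2 Boxes That Reveal Little Information

**Lemma 4.** *Let $\mathbf W=(W_1,\dots,W_{3N})$ and $\Gamma$ take finitely many values, and let*

$$
C=\sum_{l=1}^{3N}H(W_l\mid\Gamma)-H(\mathbf W\mid\Gamma)
$$

*be the conditional total correlation. There are a fixed set $\Lambda$ of $N$ coordinates and a random vector $\mathbf Z=(Z_l)_{l\in\Lambda}$, jointly distributed with $(\mathbf W,\Gamma)$, such that*

1. *almost surely, all of $\prod_{l\in\Lambda}\{W_l,Z_l\}$ lies in the support of $\mathbf W_\Lambda$ given $\Gamma$;*
2. *$I(\mathbf Z;\mathbf W\mid\Gamma)\le2C$.*

*Proof.* All laws and information quantities below are conditional on $\Gamma$. Fix $\xi\in\{0,1\}^{3N}$ and process the coordinates in order. Let $B_l$ list the pairs $(W_i,Z_i)$ with $i\le l$ and $\xi_i=1$. If $\xi_l=0$, do nothing. If $\xi_l=1$, use fresh randomness to draw $Z_l$ from the law of $W_l$ given $(B_{l-1},W_{>l})$.

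We claim that, almost surely, every choice of one entry from each pair in $B_l$, followed by $W_{>l}$, lies in the support of the corresponding coordinates of $\mathbf W$. This holds for $l=0$, and deleting a coordinate preserves it. A step with $\xi_l=1$ preserves it because $(B_{l-1},Z_l,W_{>l})$ has the same law as $(B_{l-1},W_l,W_{>l})$. So the first property holds for any $\Lambda\subseteq\{l:\xi_l=1\}$.

Define

$$
\iota_l=I(W_l;W_{>l}),\qquad c_l=I(W_l;B_{l-1},W_{>l}),\qquad\Psi_l=I(B_l;W_{>l}).
$$

Then $\sum_l\iota_l=C$ and $\Psi_0=\Psi_{3N}=0$. The chain rule gives

$$
I(B_{l-1};W_{>l})=\Psi_{l-1}-I(B_{l-1};W_l\mid W_{>l})=\Psi_{l-1}-c_l+\iota_l .
$$

If $\xi_l=0$, this equals $\Psi_l$. If $\xi_l=1$, then $W_l$ and $Z_l$ are i.i.d. given $(B_{l-1},W_{>l})$, and $\Psi_l$ exceeds it by

$$
I(W_l,Z_l;W_{>l}\mid B_{l-1})\le2H(W_l)-2H(W_l\mid B_{l-1},W_{>l})=2c_l .
$$

Summing over $l$ yields $\sum_l(1-2\xi_l)c_l\le C$ for every $\xi$.

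Now let the $\xi_l$ be independent Bernoulli variables with mean $1/3$. The number $c_l$ depends only on $\xi_1,\dots,\xi_{l-1}$, so

$$
\mathbb E\sum_l\xi_lc_l=\frac13\,\mathbb E\sum_lc_l=\mathbb E\sum_l(1-2\xi_l)c_l\le C .
$$

A binomial variable with integer mean has that mean as its median, so $\sum_l\xi_l\ge N$ with probability at least $1/2$. Some $\xi$ therefore has at least $N$ ones and satisfies $\sum_l\xi_lc_l\le2C$.

Fix this $\xi$ and let $\Lambda$ consist of its first $N$ ones. For $l\in\Lambda$,

$$
I(Z_l;\mathbf W\mid Z_{<l})\le H(Z_l)-H(Z_l\mid\mathbf W,Z_{<l})=H(W_l)-H(W_l\mid B_{l-1},W_{>l})=c_l .
$$

The chain rule gives the second property. ∎

### C.3 Proxies for the Annotations

Let $D_0$ consist of $t$ examples. A *block* $(\mathbf X,\mathbf W)$ consists of $\ell$ further examples. A *proxy* is a randomized map from $(D_0,\mathbf X,\mathbf W)$ to a vector $\mathbf Z\in\mathcal W^\ell$. It has *distortion* $\Delta$ and *information* $\beta$ if

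$$
\max_{g'\in\mathcal G}\operatorname{dist}_{g'}(\mathbf W,\mathbf Z)\le\Delta\ \text{ almost surely},
\qquad
I(\mathbf Z;\mathbf W\mid\mathbf X,D_0)\le\beta .
$$

**Lemma 5.** *For every integer $L\ge1$, there is a proxy with $t<L$, block length $N$, distortion $8J$ and information $9N^2b/L$.*

*Proof.* Let $\gamma_t\in[0,b]$ be the entropy of a fresh annotation given its position and $t$ examples. Take $3N$ fresh examples, and let $\Gamma$ consist of their positions and $D_0$. By the chain rule, the conditional total correlation of their annotations is

$$
C_t=\sum_{l=0}^{3N-1}(\gamma_t-\gamma_{t+l}).
$$

Telescoping gives $\sum_{t=0}^{L-1}(\gamma_t-\gamma_{t+l})\le lb$. Hence $C_t\le9N^2b/(2L)$ for some $t<L$.

Apply Lemma 4 at this $t$. Let the proxy sample from the law of $\mathbf Z$ given $(D_0,\mathbf X_\Lambda,\mathbf W_\Lambda)$. The positions outside $\Lambda$ are independent of these three variables, so

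$$
I(\mathbf Z;\mathbf W_\Lambda\mid\mathbf X_\Lambda,D_0)\le I(\mathbf Z;\mathbf W_\Lambda\mid\Gamma)\le2C_t .
$$

For the distortion, fix a realization and any $g'\in\mathcal G$. Every vector in $\prod_{l\in\Lambda}\{W_l,Z_l\}$ is the restriction of a member of $\mathcal F$ to the $N$ inputs of the block. Choose one such member per vector, and apply Lemma 1(b) with the uniform distribution on these members. The coordinates are then independent, so each coordinate with $g'(W_l)\ne g'(Z_l)$ is mispredicted with probability $1/2$. Thus $\operatorname{dist}_{g'}(\mathbf W_\Lambda,\mathbf Z)\le8J$. ∎

### C.4 Learning the Proxy

**Lemma 6.** *Take a proxy with parameters $(t,\ell,\Delta,\beta)$ and an integer $m\ge1$ with $t+\ell(m-1)\le n$. There is a Bayesian first stage with risk at most*

$$
16J+5\Delta+8N\beta/m .
$$

*Proof.* **The first stage.** A *unit* $U=(\mathbf X,\mathbf W,\mathbf Z)$ is a block together with its proxy. Units are i.i.d. given $(f,g,D_0)$, and a learner who holds $D_0$ can form one from $\ell$ examples. Let

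$$
\kappa_s=I(\mathbf Z_0;U_1,\dots,U_s\mid\mathbf X_0,D_0).
$$

By data processing, $0\le\kappa_s\le\beta$. By telescoping, some $s\in\{0,\dots,m-1\}$ satisfies

$$
\eta:=\kappa_{s+N-1}-\kappa_s\le N\beta/m .
$$

Let $D$ consist of $D_0$ and $s$ units. The first stage puts the test position at a uniformly random coordinate of a block $\mathbf X$. It fills the other coordinates with random positions, without observing their annotations. It then draws $\tilde{\mathbf Z}$ from the law of $\mathbf Z$ given $(\mathbf X,D)$ and outputs the test coordinate. Its risk is

$$
\mathbb E\operatorname{dist}_g(\mathbf W,\tilde{\mathbf Z})\le\Delta+\mathbb E\operatorname{dist}_g(\mathbf Z,\tilde{\mathbf Z}). \tag{3}
$$

For the analysis, take $N$ fresh units, renamed $U_1,\dots,U_N$, with corresponding draws $\tilde{\mathbf Z}_1,\dots,\tilde{\mathbf Z}_N$. A subscript $-i$ denotes all indices except $i$. By exchangeability and the chain rule,

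$$
I(\mathbf Z_i;U_{-i}\mid\mathbf X_i,D)=\eta . \tag{4}
$$

Shuffle each pair with an independent fair bit $\sigma_i$, setting $\mathbf Z_i^{\sigma_i}=\mathbf Z_i$ and $\mathbf Z_i^{1-\sigma_i}=\tilde{\mathbf Z}_i$. Let

$$
\Omega=\big(D,\ (\mathbf X_i,\mathbf Z_i^0,\mathbf Z_i^1)_{i\le N}\big).
$$

Let $e_i(\omega)$ be the least error probability in guessing $\sigma_i$ from $\mathbf W_{-i}$, conditional on $\Omega=\omega$.

**The bits are hard to guess.** Put $V=(D,\mathbf X_i,U_{-i},\tilde{\mathbf Z}_{-i},\sigma_{-i})$. Its last two entries are generated from the others with fresh randomness, so Equation 4 gives $I(\mathbf Z_i;V\mid\mathbf X_i,D)=\eta$.

Consider the reference law of $(V,\mathbf Z_i^0,\mathbf Z_i^1)$ in which, given $V$, the two vectors are independent draws from the law of $\mathbf Z_i$ given $(\mathbf X_i,D)$. For either value of $\sigma_i$, the true conditional law has Kullback–Leibler divergence $\eta$ from this reference. Mutual information is at most the average divergence from any fixed law, and $(\Omega,\mathbf W_{-i})$ is a function of $(V,\mathbf Z_i^0,\mathbf Z_i^1)$. Hence $I(\sigma_i;\Omega,\mathbf W_{-i})\le\eta$.

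Let $\pi=\Pr(\sigma_i=1\mid\Omega,\mathbf W_{-i})$, so that $\tfrac12-e_i(\Omega)=\mathbb E[\,|\pi-\tfrac12|\mid\Omega]$. The inequalities of Pinsker and Jensen give

$$
\eta\ge2\,\mathbb E\big(\pi-\tfrac12\big)^2\ge2\,\mathbb E\big(\tfrac12-e_i(\Omega)\big)^2\ge\tfrac18\Pr\big(e_i(\Omega)<\tfrac14\big). \tag{5}
$$

**A task that separates the pairs would reveal the bits.** Fix a value $\omega$, any $g'\in\mathcal G$ and a coordinate $l\le\ell$. Write $\Pr_\omega$ for probability given $\Omega=\omega$. Apply Lemma 1(b) to the conditional law of $f$ and the $N$ inputs at coordinate $l$ of the blocks. This gives predictors $\hat y_i(\mathbf W_{-i})$ of $g'(W_{i,l})$ with average error at most $4J$.

If $g'(Z^0_{i,l})\ne g'(Z^1_{i,l})$, guess $\sigma_i$ to be the index whose label equals $\hat y_i$. This guess is right whenever $\hat y_i=g'(W_{i,l})=g'(Z_{i,l})$. Therefore

$$
e_i(\omega)\,\mathbf 1\big[g'(Z^0_{i,l})\ne g'(Z^1_{i,l})\big]
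\le\Pr\nolimits_\omega\big(\hat y_i\ne g'(W_{i,l})\big)+\Pr\nolimits_\omega\big(g'(W_{i,l})\ne g'(Z_{i,l})\big).
$$

Averaging over $i$ and $l$ gives

$$
\frac1N\sum_{i=1}^Ne_i(\omega)\operatorname{dist}_{g'}(\mathbf Z_i^0,\mathbf Z_i^1)\le4J+\Delta . \tag{6}
$$

For each $\omega$, Equation 6 holds for *every* $g'\in\mathcal G$. It thus holds for the realized $g$, however $g$ is correlated with $f$.

Any $x\in[0,1]$ satisfies $x\le4e_ix+\mathbf 1[e_i<1/4]$. Equations 5 and 6 now give

$$
\mathbb E\operatorname{dist}_g(\mathbf Z,\tilde{\mathbf Z})\le16J+4\Delta+8\eta .
$$

Substituting this into Equation 3 proves the lemma. ∎

### C.5 Combining the Lemmas

For the first term of the minimum, we may assume $n\ge2N$, since otherwise that term exceeds one. Let $m=\lfloor n/(2N)\rfloor\ge n/(4N)$, and take the proxy of Lemma 5 with $L=mN$. Then $t+N(m-1)\le2mN\le n$, and Lemma 6 gives risk at most

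$$
56J+\frac{72N^2b}{m^2}\le56J+\frac{1152\,bN^4}{n^2}.
$$

For the second term, use the proxy $\mathbf Z=\mathbf W$ with $t=0$, $\ell=1$, $\Delta=0$ and $\beta=b$. With $m=n$, Lemma 6 gives risk at most $16J+8bN/n$.

By Lemma 3, $R_n^{\rm sep}$ is at most $e$ times either bound. Since $56e<160$, $1152e<3200$ and $8e<22$, Proposition 2 follows. ∎
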